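# Minimax localization in mobile networks with one anchor under arbitrary rooted motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately $N$ mobile agents can be localized from one anchor when noise never stops entering the network. The agents share an orientation, measure their own motion, and measure the relative location of each node they contact. The noise is zero-mean and uncorrelated, with variance at most $\sigma^2$ per move and $\tau^2$ per contact. The motion is independent of the noise, and the contacts in each window of $B$ steps link every agent to the anchor. The motion is otherwise arbitrary, and contacts may be one-way.

We show that agents that forward their recent measurements can form a convex estimate with mean-square error $O((B\sigma^2+\tau^2)\ln N)$. For $B=1$, a static line is exactly the worst network for this estimate, and the minimax error over all distributed algorithms is
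$$\frac{\sigma\tau}{\arctan(\tau/\sigma)}\,\ln N+O(1).$$
We also give a sharp expansion condition under which the worst-case error is bounded in $N$. Finally, we consider algorithms that keep only $m$ location estimates per agent and update them by convex combinations whose weights do not depend on measured values. Their worst-case error is $\Omega((N/m)^{1/4})$ for $m\le N/10$. It is $\Omega(N/\ln N)$ for $m=1$ with deterministic weights.

## I. Introduction

Localization in a mobile network combines two imperfect sources of information. Dead reckoning is always available, but it drifts. Contacts with other nodes can correct the drift, but those nodes are drifting too, and the motion decides who meets whom. With a single anchor, reliable information may pass through all $N$ agents before it reaches the last one.

Safavi and Khan [1] introduced the *virtual convex hull*, which lets an agent combine contacts made at different times. They proved that, without noise, one anchor suffices for any number of agents, provided that the *slices* (the periods that anchor information needs to reach everyone) do not lengthen too quickly. See also [2], [3]. For noisy measurements, Ref. [1] proposes modifications and tests them in simulation. It does not determine whether one anchor remains useful as the network grows.

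Error analyses are available mainly for fixed or structured networks. For static nodes, the variance of the best linear unbiased estimate is an effective resistance. It is linear, logarithmic, or bounded in the distance to the anchor in one, two, or three dimensions [4]; see also [5]. Local consensus under persistent disturbances has a similar dependence on dimension, with variance of order $N$ in one dimension [6]. Markov-switching graphs are treated in [7]. For mobile agents, Ref. [8] bounds the covariance of a centralized filter in terms of the measurement graph, and Refs. [9], [10] study the Fisher information and conditions for the error to stay bounded in time. Ref. [11] allows any sequence of connected graphs, for centralized estimators whose bounds depend on the Laplacian spectrum.

The closest model to ours is that of Feinerman and Korman [12], who study one-way noisy observations scheduled by an adversary. They compare their algorithm with the optimum on each schedule, but assume that there is no drift and that nodes that meet have disjoint histories. We make neither assumption, and we study the worst case over schedules. A simple alternative is to copy the freshest information, as in [13]. In our setting this guarantees only a variance of order $N$.

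The main contribution of this work is to show that the optimal worst-case error is *logarithmic* in $N$. Under the assumptions of Section II, we prove the following.

1. If the contacts in every $B$ consecutive steps link each agent to the anchor, a convex estimate has mean-square error at most $4(2B\sigma^2+\tau^2)(1+\ln 2N)$ after $2NB$ steps. The bound extends to windows of unequal lengths (Theorem 1).
2. For $B=1$, no motion is worse for this estimate than a static line (Theorem 2). The estimate is minimax among all distributed algorithms, linear or not, up to an additive constant (Theorem 3).
3. Suppose that at every step each set of $n$ agents contacts the anchor or at least $h(n)$ further agents, where $h$ is a regular profile. Then the worst-case error is bounded in $N$ if and only if $\sum_n 1/(nh(n))<\infty$ (Theorem 4).
4. Recursive convex algorithms with measurement-independent weights cannot guarantee logarithmic error unless each agent stores $\Omega(N/\ln^4N)$ estimates (Theorem 6). With one stored estimate and deterministic weights, the error is nearly linear (Theorem 5). For $B=1$, a randomized algorithm with $O(\ln N)$ stored estimates attains $O(N^{2/3})$ (Theorem 7).

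The algorithm behind the first three results forwards raw measurements, as in [14]. Its messages are of size polynomial in $N$ and $B$.

Several of our tools are classical. Flows built from random paths, and summability tests like the one above, come from the theory of electrical networks [15], [16]. Isoperimetry is known to bound the resistance of undirected graphs [17]. In particular, a logarithm is to be expected on a static line, whose space–time graph is a planar lattice. Our task is to obtain it for every rooted motion, using only nonnegative weights on paths along which information can actually travel. The comparison with the line adapts Pólya–Szegő rearrangement [18] to this one-way setting.

Section II states the problem. Section III develops the space–time form of the virtual convex hull. Sections IV and V give the algorithm and its analysis. Section VI treats limited memory, and Section VII concludes. The lemmas are proved in the appendices.

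## II. Preliminaries and Problem Formulation

Let $\Omega=\{1,\dots,N\}$ be the agents and let node $0$ be the anchor. The true location of node $i$ at time $k\ge0$ is $\mathbf x_k^{i*}\in\mathbb R^d$. At each step $k\geq1$, agent $i$ moves and measures
$$\widehat{\mathbf x}_k^i=\mathbf x_k^{i*}-\mathbf x_{k-1}^{i*}+\mathbf n_k^i.\tag{1}$$
A set $\mathcal E_k$ of contacts then takes place. If $(i,j)\in\mathcal E_k$, we say that agent $i$ *reads* node $j\ne i$. It measures
$$\widehat{\mathbf z}_k^{ij}=\mathbf x_k^{i*}-\mathbf x_k^{j*}+\mathbf v_k^{ij},\tag{2}$$
and it receives a message that $j$ composed after its move but before the contacts of step $k$. Information thus travels one hop per step. A node learns nothing from being read.

Nodes in contact are within the communication radius $r>0$. Nodes within this radius need not be in contact, for instance because of obstacles. By a *motion* we mean the trajectories together with the contacts.

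Our assumptions are as follows.

**A0:** The anchor knows its location. The nodes have identifiers and know $k$ and $N$.

**A1:** The motion is fixed in advance and is unknown to the agents. A random motion that is independent of the noise is covered by conditioning.

**A2:** The noise vectors are zero-mean and pairwise uncorrelated, with $\mathbb E\|\mathbf n_k^i\|^2\le\sigma^2$ and $\mathbb E\|\mathbf v_k^{ij}\|^2\le\tau^2$ for known $\sigma,\tau>0$.

Our lower bounds concern the *Gaussian case*, in which the noise vectors are independent isotropic Gaussians and A2 holds with equality. The word *error* always means $\mathbb E\|\mathbf x_k^i-\mathbf x_k^{i*}\|^2$, where $\mathbf x_k^i$ is the estimate of agent $i$.

Eqs. (1) and (2) presuppose a common orientation. The update in [1] also uses one, since it adds the motion vector to a global estimate. Without an orientation, rotations about a single fixed anchor cannot be detected. With one, the relative angles and noisy distances of [1] give a measurement of the form (2).

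**Definition 1.** A time interval is *rooted* if, for every nonempty $S\subseteq\Omega$, some member of $S$ reads a node outside $S$ during the interval. A motion is *$B$-rooted* if every interval of $B$ steps is rooted.

Equivalently, the contacts of a rooted interval contain a directed path from each agent to the anchor, and they may occur in any order. Every slice in the sense of [1] is rooted. The network need not be connected at any single instant, and we place no bound on the speeds or on the region.

The next definition measures connectivity beyond this minimum.

**Definition 2.** A *profile* is a nondecreasing function $h:[1,\infty)\to[1,\infty)$ such that $h(1)=1$ and $h(n)/n$ is nonincreasing. Let $K\in\{1,\dots,N\}$. A rooted interval is *$(h,K)$-expanding* if, for every nonempty $S\subseteq\Omega$ with $|S|\le K$, the nodes read by members of $S$ during the interval include the anchor or at least $h(|S|)$ agents outside $S$.

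Every rooted interval is expanding for $h\equiv1$.

**Main idea:** Each chain of contacts leading back to the anchor gives an unbiased estimate of the current location. A single chain may have variance of order $N$. An average of chains is accurate if, at each past time, its weight is shared among many agents. We show that the weight can be shared among $s$ agents once we look $s$ rooted intervals into the past, whatever the motion. The noise from that period then contributes about $1/s$, and these contributions add up to about $\ln N$.

## III. A Space–Time Approach towards Localization

Fix an agent $i$, a time $k$, and a horizon $T\le k$. We refer to step $k-s+1$ as *depth* $s$.

### A. The virtual convex hull of all journeys

A *journey* is a sequence $j_0=i,j_1,\dots,j_L=0$ with $L\le T$ and $j_s\in\Omega$ for $s<L$, such that at each depth $s$ either $j_s=j_{s-1}$ or $j_{s-1}$ reads $j_s$. Its estimate is
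$$\mathbf x^{0*}_{k-L+1}+\sum_{s:\,j_s\ne j_{s-1}}\widehat{\mathbf z}^{\,j_{s-1}j_s}_{k-s+1}+\sum_{s=1}^{L-1}\widehat{\mathbf x}^{\,j_s}_{k-s+1}.\tag{3}$$
Without noise, Eq. (3) telescopes to $\mathbf x_k^{i*}$.

We call the convex hull of the points (3) the *virtual convex hull* of agent $i$. As in [1], its vertices come from past contacts. Here each vertex is carried forward to the agent's present location, so no inclusion test is needed.

A point of the hull is specified by a probability law on journeys. For $j\in\Omega$ and $l\ne j$, put
$$p_s(j)=\mathbb P(j_s=j),\qquad f_s(j)=\mathbb P(j_{s-1}=j_s=j),\qquad g_s(j,l)=\mathbb P(j_{s-1}=j,\ j_s=l).$$
These numbers are nonnegative, and $g_s$ is supported on the contacts at depth $s$. For $j\in\Omega$ and $1\le s\le T$, they satisfy
$$\begin{aligned}p_{s-1}(j)&=f_s(j)+\sum_l g_s(j,l),& p_0&=\mathbf 1_{\{i\}},\\ p_s(j)&=f_s(j)+\sum_l g_s(l,j),& p_T&=0.\end{aligned}\tag{4}$$

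**Lemma 1.** *Every nonnegative solution of Eq. (4) comes from a law on journeys. Under A0–A2, the corresponding point of the hull is unbiased, and its error is at most*
$$\mathcal Q(p,g)=\sum_{s=1}^T\left(\sigma^2\|p_s\|_2^2+\tau^2\|g_s\|_2^2\right),\tag{5}$$
*with equality in the Gaussian case.*

The proof is in Appendix A.

### B. Spreading the weights

The next lemma lowers the largest weight during each rooted interval. Since an agent passes on no more than it held at the outset, no weight has to make two hops. This is why the order of the contacts within the interval does not matter.

**Lemma 2.** *Let $I$ be an $(h,K)$-expanding interval and let $n\ge1$ be an integer. Put $\delta=\lfloor h(n)\rfloor$ if $n\le K$, and $\delta=1$ otherwise. Suppose that $p:\Omega\to[0,1/n]$ has sum at most one. Then there are weights $g(j,l)\ge0$, supported on pairs such that $j$ reads $l$ during $I$, for which every $j\in\Omega$ satisfies*
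$$\sum_l g(j,l)\le p(j),\qquad p(j)-\sum_l g(j,l)+\sum_l g(l,j)\le\frac1{n+\delta}.\tag{6}$$

The proof is in Appendix B.

## IV. Distributed Mobile Localization: Algorithm

At step $k$, agent $i$ does the following.

1. It merges its record with the records of the nodes it reads. A record holds the time-stamped measurements (1) and (2), and the anchor locations, from the last $T$ steps.
2. It minimizes $\mathcal Q$ over the nonnegative solutions of Eq. (4), using the contacts in its record.
3. If this problem is feasible, it outputs
$$\mathbf x_k^i=\sum_{s=1}^T\Big(\sum_j p_s(j)\,\widehat{\mathbf x}^{\,j}_{k-s+1}+\sum_{j,l}g_s(j,l)\,\widehat{\mathbf z}^{\,jl}_{k-s+1}+\sum_j g_s(j,0)\,\mathbf x^{0*}_{k-s+1}\Big).\tag{7}$$

Read forward in time, a journey is a route for messages. Hence every contact and measurement on every journey is in the record of agent $i$. The local optimization therefore has the same value as if the whole motion were known. We denote this value by $V_k^i(T)$. By Lemma 1, it bounds the error.

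The optimization is a convex quadratic program of size polynomial in $N$ and $T$. Its weights depend on the contacts only, and no initial estimate is used. If each agent makes a bounded number of readings per step, a record holds $O(NT)$ measurements.

## V. Distributed Mobile Localization: Analysis

### A. Error under arbitrary motion

Given $(h,K)$, let $n_0=1$ and $n_s=n_{s-1}+\delta$, where $\delta$ is as in Lemma 2 with $n=n_{s-1}$. Let $R$ be the first index with $n_R\ge2N$. Note that $R\le2N-1$.

**Theorem 1.** *Assume A0–A2. Let $I_1,\dots,I_R$ be consecutive $(h,K)$-expanding intervals, listed backward in time, with $I_1$ ending at $k$. If $\sum_s|I_s|\le T\le k$, then every agent $i$ satisfies*
$$V_k^i(T)\le4\sum_{s=1}^R\frac{2\sigma^2|I_s|+\tau^2}{n_{s-1}}.\tag{8}$$
*For intervals that are only rooted, Eq. (8) holds with $n_{s-1}=s$ and $R=2N-1$. In particular, for every $B$-rooted motion and every $k\ge T=2NB$,*
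$$\mathbb E\|\mathbf x_k^i-\mathbf x_k^{i*}\|^2\le4(2B\sigma^2+\tau^2)(1+\ln2N).\tag{9}$$

*Proof.* We construct a random path backward from agent $i$. Suppose that its law $p$ on $\Omega$, after it has crossed $I_1,\dots,I_{s-1}$, is bounded by $1/n_{s-1}$. This holds for $s=1$.

Take $g$ from Lemma 2 for the interval $I_s$. For each pair $(j,l)$ in its support, fix one time in $I_s$ at which $j$ reads $l$. A path that enters $I_s$ on $j$ moves to $l$ at that time with probability $g(j,l)/p(j)$, and makes no other move in $I_s$. With the remaining probability it stays on $j$. The first inequality in Eq. (6) makes this rule well defined. The second shows that the new law is bounded by $1/n_s$.

At any depth within $I_s$, the probability of being on agent $j$ is at most
$$p(j)+\sum_l g(l,j)\le\frac1{n_{s-1}}+\frac1{n_s}\le\frac2{n_{s-1}}.$$
These probabilities sum to at most one, so their squares sum to at most $2/n_{s-1}$. Likewise, $g\le1/n_{s-1}$ and $\sum g\le1$, so $\|g\|_2^2\le1/n_{s-1}$. Thus $I_s$ contributes at most $(2\sigma^2|I_s|+\tau^2)/n_{s-1}$ to Eq. (5).

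After $R$ intervals, the path is still on an agent with probability at most $N/n_R\le1/2$. Conditioning on its having reached the anchor gives a law on journeys, and at most doubles every probability. This proves Eq. (8). The remaining claims follow by taking $h\equiv1$. ∎

Eq. (8) needs no uniform bound on the interval lengths. A long gap in connectivity is discounted by the number of rooted intervals that have followed it.

### B. The worst motion

In the *static line*, each agent $j$ reads node $j-1$, and no other node, at every step. Let $V_{\rm line}(T)$ be the value of the program for its last agent, $N$.

**Theorem 2.** *For every $1$-rooted motion, every agent $i$, and all $N\le T\le k$,*
$$V_k^i(T)\le V_{\rm line}(T).$$

*Proof.* The set of nodes reachable from $i$ grows at each depth until it contains the anchor; this is the usual flooding argument [19]. Hence Eq. (4) is feasible for $T\ge N$, and strong duality holds for this convex quadratic program.

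Attach multipliers $2a_s(j)$ and $2b_s(j)$ to the two constraints in Eq. (4), and set $b_s(0)=0$. The Lagrangian is
$$\mathcal Q+2\sum_{s,j}a_s(j)\Big(p_{s-1}(j)-f_s(j)-\sum_lg_s(j,l)\Big)+2\sum_{s,j}b_s(j)\Big(f_s(j)+\sum_lg_s(l,j)-p_s(j)\Big).$$
Minimizing over $f,g,p\ge0$ shows that $V_k^i(T)$ is the supremum, subject to $a_s\le b_s$ on $\Omega$ for all $s$, of
$$2a_1(i)-\frac1{\tau^2}\sum_{s=1}^T\ \sum_{(j,l)\in\mathcal E_{k-s+1}}\big(a_s(j)-b_s(l)\big)_+^2-\frac1{\sigma^2}\sum_{s=1}^{T-1}\sum_{j\in\Omega}\big(b_s(j)-a_{s+1}(j)\big)_+^2.\tag{10}$$
Replacing all multipliers by their positive parts preserves the constraints and does not decrease Eq. (10). We may therefore assume that they are nonnegative.

Let $a_s^\circ$ and $b_s^\circ$ be the vectors $a_s$ and $b_s$ on $\Omega$, each sorted in nondecreasing order, and set $b_s^\circ(0)=0$. Then $a_s^\circ\le b_s^\circ$ and $a_1^\circ(N)\ge a_1(i)$. We claim that neither penalty in Eq. (10) increases when we sort and replace the contacts by those of the line. For $x,y\ge0$,
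$$(x-y)_+^2=2\iint_{0\le u<v}\mathbf 1\{x>v,\ y\le u\}\,du\,dv.$$
It is thus enough to compare, for fixed $0\le u<v$, the numbers of terms whose indicator equals one.

For the second penalty at depth $s$, this number is at least
$$\big(|\{b_s>v\}|-|\{a_{s+1}>u\}|\big)_+.$$
After sorting, the two sets are nested, so this lower bound is attained.

For the first penalty, let $A=\{a_s>v\}$ and $A'=\{b_s>u\}$, so that $A\subseteq A'\subseteq\Omega$. We must count the contacts from $A$ to nodes outside $A'$. After sorting, both sets are final segments of the line. The count on the line is therefore one if $|A|=|A'|>0$, and zero otherwise. In the former case, $A=A'\ne\emptyset$ in the original network, and rootedness gives at least one such contact there. This proves the claim.

Every dual value for the given motion is therefore at most a dual value for the line. By weak duality, the latter is at most $V_{\rm line}(T)$. ∎

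### C. The minimax error

Define
$$\mathcal M_N=\inf\ \sup\ \mathbb E\|\mathbf x_k^i-\mathbf x_k^{i*}\|^2.$$
The infimum is over all distributed algorithms, which may be nonlinear or randomized and may use unlimited memory and messages. The supremum is over $1$-rooted motions, noise laws satisfying A2, agents $i$, and times $k\ge2N$.

We use the following lemma for lower bounds.

**Lemma 3.** *Consider the Gaussian case, and fix the contacts, an agent $i$, and a time $k$. Let $\phi(j,t)$ be real numbers with $\phi(0,t)=0$, and suppose that $|\phi(j,t)-\phi(l,t)|\le\Delta$ for all $(j,l)\in\mathcal E_t$, where $\Delta>0$. Put*
$$\mathcal I=\frac1{\sigma^2}\sum\big(\phi(j,t)-\phi(j,t-1)\big)^2+\frac1{\tau^2}\sum\big(\phi(j,t)-\phi(l,t)\big)^2.$$
*The sums run over those measurements $\widehat{\mathbf x}_t^j$ and $\widehat{\mathbf z}_t^{jl}$, respectively, that can reach agent $i$ by time $k$. Then, for every algorithm, some motion with these contacts gives agent $i$ an error at time $k$ of at least*
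$$\frac{\phi(i,k)^2}{\mathcal I+4\pi^2\Delta^2/r^2}.$$

The proof is in Appendix C.

**Theorem 3.** *Under A0–A2, for fixed $\sigma$, $\tau$ and $r$,*
$$\mathcal M_N=\kappa\ln N+O(1),\qquad\kappa=\frac{\sigma\tau}{\arctan(\tau/\sigma)}.$$
*The algorithm of Section IV with $T=2N$ attains this value up to the $O(1)$ term.*

*Proof.* Since $\int_0^1(\sigma^2+\tau^2\theta^2)^{-1}d\theta=1/\kappa$, the function
$$w(\theta)=\frac{\kappa}{\sigma^2+\tau^2\theta^2}$$
is a decreasing probability density on $(0,1)$.

*Upper bound.* By Theorem 2, it suffices to treat the last agent of the line. Draw a speed $\theta$ with density $w$. Let the journey have made $\lfloor\theta s\rfloor$ hops by depth $s$, for $s\le N$. Afterwards it makes one hop per depth, so it ends by depth $2N$.

For $s\le N$, the Cauchy–Schwarz inequality gives
$$\|p_s\|_2^2=\sum_{x=0}^{s-1}\Big(\int_{x/s}^{(x+1)/s}w\Big)^2\le\frac1s\int_0^1w^2.$$
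We have $g_1=0$. For $1\le x\le s<N$, the $x$-th hop occurs at depth $s+1$ exactly when $x/(s+1)\le\theta<x/s$. With $\theta_x=x/(s+1)$, this interval has length $\theta_x/s$. Hence
$$\|g_{s+1}\|_2^2\le\frac1{s^2}\sum_{x=1}^s\theta_x^2w(\theta_x)^2=\frac1s\int_0^1\theta^2w^2\,d\theta+O(s^{-2}).$$
For $N<s\le2N$, both squared norms are at most $\|p_N\|_2^2=O(1/N)$. Summing over the depths, we obtain
$$V_{\rm line}(2N)\le\ln N\int_0^1(\sigma^2+\tau^2\theta^2)w^2\,d\theta+O(1)=\kappa\ln N+O(1).$$

*Lower bound.* Use the contacts of the line and take $i=N$. Index node $j$ at time $t$ by $x=N-j$ and $s=k-t+1$, and set
$$\rho=\sqrt{\sigma^2s^2+\tau^2x^2},\qquad\phi=\big(\ln(\tau N/\rho)\big)_+.$$
Then $\phi$ vanishes at the anchor, and $\phi(N,k)=\ln N+O(1)$. Since $|\partial_x\ln\rho|\le\tau/\sigma$, we may take $\Delta=\tau/\sigma$.

A measurement made at $(x,s)$ can reach agent $N$ only if $x\le s$. The first derivatives of $\ln\rho$ are $\sigma^2s/\rho^2$ and $\tau^2x/\rho^2$, and its second derivatives are $O(s^{-2})$. Taking a positive part does not increase increments. The two measurements made at $(x,s)$ therefore contribute at most
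$$\frac{\sigma^2s^2+\tau^2x^2}{\rho^4}+O(s^{-3})=\frac1{\rho^2}+O(s^{-3})$$
to $\mathcal I$. The sum over $0\le x\le s$ is $1/(\kappa s)+O(s^{-2})$. Only depths $s<\tau N/\sigma$ contribute, so $\mathcal I\le\kappa^{-1}\ln N+O(1)$. Lemma 3 now gives $\mathcal M_N\ge\kappa\ln N-O(1)$. ∎

Thus, in the worst case, restricting to convex weights costs only an additive constant.

### D. When is the error bounded?

**Theorem 4.** *Assume A0–A2. Let $h$ be a profile and let $k\ge2N$.*

*(i) If every single step is $(h,K)$-expanding, the algorithm with $T=2N$ has error at most*
$$36(2\sigma^2+\tau^2)\Big(\sum_{n=1}^K\frac1{nh(n)}+\ln\frac{2N}K\Big).$$

*(ii) In the Gaussian case, for every algorithm there is a motion whose steps are all $(h,N)$-expanding and on which some agent has error at time $k$ at least*
$$\frac{\sigma^2}2\sum_{n=1}^N\frac1{nh(n)}-\sigma^2-\frac{4\pi^2\sigma^4}{r^2}.$$

*Hence the minimax error over motions with $(h,N)$-expanding steps is bounded in $N$ if and only if $\sum_n1/(nh(n))<\infty$.*

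*Proof.* (i) Suppose that $n=n_{s-1}\le K$. There are at least $h(n)/2$ integers $u\in[n_{s-1},n_s)$. Each satisfies $u\le2n$ and $h(u)\le2h(n)$. Therefore
$$\frac1{n_{s-1}}\le8\sum_{n_{s-1}\le u<n_s}\frac1{uh(u)}.$$
For all such $s$ except the last, these integers are at most $K$. The last such $s$ contributes at most $1=1/(1\cdot h(1))$ to $\sum_s1/n_{s-1}$. The indices with $n_{s-1}>K$ contribute at most $\ln(2N/K)$. The claim follows from Theorem 1.

(ii) At every step, let agent $j$ read nodes $j+1,\dots,j+\lceil h(j)\rceil$, where any index above $N$ denotes the anchor. The largest member of a set $S$ is at least $|S|$, and its contacts show that each step is $(h,N)$-expanding.

Put $\nu_0=1$ and $\nu_s=\nu_{s-1}+\lceil h(\nu_{s-1})\rceil$. Let $R'$ be the last index with $\nu_{R'}\le N$. Define
$$\Phi(s)=\sum_{s\le u\le R'}\frac1{\nu_u},\qquad G=\Phi(1).$$
Let $e(j)=\min\{s:j\le\nu_s\}$ for agents, and let $e(0)=R'+1$. At depth $s$, give node $j$ the value $\phi=\Phi(\max\{s,e(j)\})$. This vanishes at the anchor. Across a contact, $e$ changes by at most one, so we may take $\Delta=1$.

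We apply Lemma 3 to agent $1$. A contact $(j,l)$ at depth $s$ is available to it only if $j\le\nu_{s-1}$. In that case $e(j),e(l)\le s$, and the increment of $\phi$ is zero. A motion measurement at depth $s$ is available only if $j\le\nu_s$. Its increment is $1/\nu_s$ for $s\le R'$ and zero afterwards. Hence $\mathcal I\le G/\sigma^2$, and the error is at least
$$\frac{G^2}{G/\sigma^2+4\pi^2/r^2}\ge\sigma^2G-\frac{4\pi^2\sigma^4}{r^2}.$$
Finally,
$$\sum_{n=1}^N\frac1{nh(n)}\le\sum_{s=0}^{R'}\frac{\lceil h(\nu_s)\rceil}{\nu_sh(\nu_s)}\le2(1+G),$$
which gives the stated bound. ∎

As an example, divide a square into $L^2$ cells, with $L\geq2$. Let the agents move in any way that keeps between $1$ and $D$ of them in each cell. Suppose that at every step, agents in the same or side-adjacent cells read one another, and some agent reads the anchor.

A set of $u\le L^2/2$ cells has at least $\min\{2\sqrt u,L\}$ boundary edges in the grid [20], and hence at least $\sqrt u/4$ neighboring cells. Theorem 4(i) then applies with $h(n)=\max\{1,\sqrt{n/D}/4\}$ and $K=\lfloor L^2/2\rfloor$. The error is $O((\sigma^2+\tau^2)\ln2D)$, whatever the size of the square.

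## VI. Mobile Localization under Limited Memory

The algorithm of Section IV chooses its weights in hindsight. We now ask what is lost when estimates must be merged as they arrive.

**Definition 3.** In a *recursive convex algorithm with $m$ slots*, each agent stores $m$ estimates of its own location. Their initial values are deterministic, and the first slot is the output.

After a move, agent $i$ adds $\widehat{\mathbf x}_k^i$ to each slot. When it reads $j$, it receives the estimates of $j$ (the true location, if $j$ is the anchor) and adds $\widehat{\mathbf z}_k^{ij}$ to each. It then refills its slots with convex combinations of its own and the received estimates.

The weights may depend on the identifiers, on all information about contacts that can have reached the agent, and on random coins. They may not depend on the locations or on measured values.

This class contains consensus updates on relative measurements and the rule of copying the freshest estimate. It does not contain the barycentric update of [1], whose weights are computed from measured distances.

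Fix the coins. Following the weights backward from a slot defines a Markov chain on slots, which we call the *trace*. It stops at the anchor or at time $0$. Define $p_s$ and $g_s$ from the trace as in Section III. In the Gaussian case, the error is at least $\mathcal Q(p,g)$, because the initial values add only a deterministic term to the deviation. Below, $c$ and $C$ denote positive absolute constants.

### A. One estimate per agent

**Theorem 5.** *For all sufficiently large $N$, there is a $1$-rooted motion, with one reading per agent per step, on which every deterministic recursive convex algorithm with one slot satisfies, in the Gaussian case,*
$$\limsup_{k\to\infty}\ \max_i\ \mathbb E\|\mathbf x_k^i-\mathbf x_k^{i*}\|^2\ge c\,\sigma^2N/\ln N.$$

*Proof.* Call one agent the hub and the other $n=N-1$ agents couriers. The couriers take turns being active, in cyclic order, for one step each. The active courier reads the anchor, the hub reads the active courier, and all other couriers read the hub. Each step is rooted.

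Suppose that all errors are at most $V$ at all sufficiently late times, and consider only such times. Put $\ell=\lceil4V/\sigma^2\rceil$. If a trace started on a courier stays there for $\ell$ depths with probability $q$, then $\sigma^2\ell q^2\le V$, so $q\le1/2$. Since there is only one slot, the Markov property bounds the probability of staying for $a\ell$ depths by $2^{-a}$.

Now start the trace on the hub. Each time it enters a courier, it must stay there for $n-1$ further depths to reach that courier's previous anchor contact. Otherwise it returns to the hub. Each entry thus leads to the anchor with probability at most
$$\epsilon=2^{-\lfloor(n-1)/\ell\rfloor}.$$
Within the first $H=\lfloor1/(8\epsilon)\rfloor$ depths, the trace reaches the anchor with probability at most $1/8$.

Divide these depths into blocks of length $\ell+1$. At the first depth of a block, the trace is on an agent with probability at least $7/8$. If that agent is a courier, the trace leaves it within the block with probability at least $1/2$. So the trace visits the hub during the block with probability at least $7/16-1/8>1/4$.

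By Cauchy–Schwarz, each block contributes at least $\sigma^2/(16(\ell+1))$ to $\mathcal Q$. Therefore
$$\frac\ell4\ge\frac V{\sigma^2}\ge\frac{\lfloor H/(\ell+1)\rfloor}{16(\ell+1)}.$$
It follows that $2^{\lfloor(n-1)/\ell\rfloor}\le C\ell^3$. Hence $\ell\ge cN/\ln N$, which proves the claim. ∎

On a $1$-rooted motion, copying the freshest estimate follows one journey of length at most $N$. Its error is at most $N(\sigma^2+\tau^2)$ for $k\ge N$. The dependence on $N$ in Theorem 5 is thus tight up to the logarithm.

### B. Several estimates per agent

**Theorem 6.** *Let $1\le m\le N/10$. For every recursive convex algorithm with $m$ slots, possibly randomized, there is a $1$-rooted motion on which, in the Gaussian case,*
$$\limsup_{k\to\infty}\ \max_i\ \mathbb E\|\mathbf x_k^i-\mathbf x_k^{i*}\|^2\ge c\,\sigma^2(N/m)^{1/4}.$$

*Proof.* We build a random motion in which an agent cannot tell which of its sources is new to the rest of the network.

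*The motion.* Put $n=\lfloor(N-1)/5\rfloor$ and $D=\lceil\sqrt{nm}\rceil$. Then $m\le N/10\le n$ and $D\le n$. Select a hub, relays $a_1,\dots,a_n$, and two pools of $n+D$ couriers each.

Time is divided into phases of $n$ steps, which use the two pools alternately. For each phase $q$, order its pool uniformly at random, independently of everything else. Call the first $D$ couriers *decoys*, and call the others $b_{q,1},\dots,b_{q,n}$. At step $u$ of phase $q$:

- the hub reads $a_u$;
- $a_u$ reads the set $U_{q,u}$ consisting of the decoys and $b_{q,u}$;
- $b_{q,u}$ reads the anchor;
- every other agent reads the hub.

Each step is rooted.

Say that a trace *escapes through $(q,b)$* if it moves to courier $b$ during phase $q$ and then stays on $b$ until it moves to the anchor. A trace from the hub that reaches the anchor escapes exactly once. If it escapes through $(q,b)$, it stays on $b$ throughout phase $q-1$. Indeed, $b$ has no anchor contact in that phase, or earlier in phase $q$.

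*Few new couriers are retained.* Consider slot $v$ of $a_u$ just after step $u$ of phase $q$. Let $\omega_v(b)$ be the probability that its trace moves to $b$ immediately and escapes through $(q,b)$. Call $b_{q,u}$ *retained* if, for some slot $v$,
$$\omega_v(b_{q,u})>\frac12\sum_{b\in U_{q,u}}\omega_v(b).$$

During phase $q$, the hub receives each relay's message before that relay's courier readings can enter it. By induction over the steps, the hub learns nothing during phase $q$ about the ordering for that phase. Before step $u$ of the phase, $a_u$ and the members of $U_{q,u}$ have read only the hub. Hence the functions $\omega_v$ are determined by the coins, the orderings of earlier phases, and the set $U_{q,u}$.

Given these, $b_{q,u}$ is uniform in $U_{q,u}$. Each slot gives a strict majority to at most one courier. Therefore $b_{q,u}$ is retained with probability at most $m/(D+1)$.

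Let $W_q$ consist of the decoys and the retained couriers of phase $q$. Then $\mathbb E|W_q|\le D+nm/(D+1)\le2D$. Put $P=\lceil(n/m)^{1/4}\rceil$, and let $k\ge(P+1)n$ be the end of a phase. By Markov's inequality, with probability at least $1/2$,
$$\sum_q|W_q|\le4PD.\tag{11}$$
Here and below, $q$ ranges over the last $P$ phases.

*The error.* Fix a motion and coins for which Eq. (11) holds, and start the trace from the hub's output at time $k$. Let $F_q(b)$ be its probability of escaping through $(q,b)$, and let $F=\sum_{q,b}F_q(b)$.

If $b_{q,u}$ is not retained, then in every slot of $a_u$ its escape weight is at most that of the decoys together. Weighting the slots by the probabilities that the trace visits them, and summing over $q$ and $u$, gives
$$\sum_q\sum_{b\in W_q}F_q(b)\ge F/2.$$
If $F\ge1/2$, we count the time spent on couriers in the phases $q-1$. By Cauchy–Schwarz and Eq. (11),
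$$\mathcal Q\ge\sigma^2n\sum_q\sum_{b\in W_q}F_q(b)^2\ge\frac{\sigma^2n}{64PD}.$$
If $F<1/2$, then at each of the first $Pn$ depths the trace is on an agent with probability at least $1/2$. Thus $\mathcal Q\ge\sigma^2Pn/(4N)$. In both cases, $\mathcal Q\ge c\sigma^2(N/m)^{1/4}$.

For a given motion, let $Y_k\in[0,1]$ be the probability, over the coins, that Eq. (11) holds. Its mean over motions is at least $1/2$. By the reverse Fatou lemma, some motion has $\limsup_kY_k\ge1/2$. This motion proves the theorem. ∎

For fixed $\sigma$ and $\tau$, a recursive convex algorithm therefore needs $m=\Omega(N/\ln^4N)$ to match the order of the error in Theorem 3. A few slots are nevertheless enough to improve on the linear error of copying.

**Theorem 7.** *Under A0–A2, there is a randomized recursive convex algorithm with $O(\ln N)$ slots such that, on every $1$-rooted motion,*
$$\limsup_{k\to\infty}\ \max_i\ \mathbb E\|\mathbf x_k^i-\mathbf x_k^{i*}\|^2\le C(\sigma^2+\tau^2)N^{2/3}.$$

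*Proof.* We use Cohen's method of sampling a reachable set by its smallest random key [21]. Let $J=\lceil\frac23\log_2N\rceil$. Each level $a=0,\dots,J$ has three slots: an *average*, a *working* slot, and a *result*. Level $a$ divides time into epochs of length $\ell_a$, where $\ell_a=2^a$ for $a<J$ and $\ell_J=N$.

At the start of an epoch, each agent draws an independent uniform key in $(0,1)$. If $a<J$, it also copies its level-$(a+1)$ average into its level-$a$ working slot. The anchor has key $0$. During the epoch, an agent adopts the smallest key among its own and those it reads, together with the corresponding working estimate. At the end of the epoch, the working slot is copied into the result.

At every step, the level-$a$ average moves a fraction $4^{-a}$ of the way to the level-$a$ result. The output is the level-$0$ average.

The trace alternates between *waiting* in the level-$a$ average and *traveling* through the level-$a$ result and working slots, for $a=0,1,\dots,J$. At level $a$, it travels to the node that had the smallest key in a reachable set. By rootedness, that set contains the anchor or more than $\ell_a$ agents. In particular, level $J$ leads to the anchor.

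We bound $\mathcal Q/(\sigma^2+\tau^2)$ for each stage separately. The trace starts traveling at level $a$ at any given time with probability at most $4^{-a}$, and it travels for $O(\ell_a)$ depths. Its probability of being in this stage is thus $O(\ell_a4^{-a})$ at each depth, and these probabilities sum to $O(\ell_a)$. The stage costs $O(\ell_a^24^{-a})$. This is $O(1)$ for $a<J$ and $O(N^{2/3})$ for $a=J$.

For waiting at level $a+1$, take two traces that are independent given the keys. The expected cost is at most the expected number of depths at which both wait at this level on the same agent. They use the same level-$a$ epoch with probability at most $\ell_a4^{-a}=2^{-a}$. Their entry points into level $a$ do not depend on the keys of that level. If they use different epochs, the keys are independent, so they arrive at the same agent with probability at most $1/\ell_a=2^{-a}$. The mean waiting time is at most $4^{a+1}$ wherever they arrive. This stage therefore costs $O(2^a)$.

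Since $\sqrt{\mathbb E\mathcal Q}$ is a norm, the triangle inequality gives
$$\sqrt{\mathbb E\mathcal Q/(\sigma^2+\tau^2)}\le C\Big(J+N^{1/3}+\sum_{a<J}2^{a/2}\Big)=O(N^{1/3}).$$
Stopping the trace at time $0$ only lowers $\mathcal Q$. The probability that it gets there tends to zero as $k\to\infty$, uniformly in the keys. The initial values therefore do not affect the limit. ∎

## VII. Conclusions

With a common orientation, unbiased uncorrelated measurements, and a $B$-rooted motion that is independent of the noise, one anchor localizes $N$ agents with error logarithmic in $N$. When every step is rooted, the static line is the worst network for the virtual convex hull, and the best point of the hull attains the minimax error up to an additive constant. Recursive convex algorithms cannot guarantee this accuracy unless they store almost $N$ estimates per agent.

Several questions remain open. For recursive convex algorithms with polylogarithmic memory, we have only placed the error exponent between $1/4$ and $2/3$. Our memory bounds do not cover signed or measurement-dependent weights, so logarithmic error with short messages is not ruled out. We have also not treated drifting orientations, or motion that reacts to the noise.

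## Appendix A: Proof of Lemma 1

Take a nonnegative solution of Eq. (4). Let a path on $j$ at depth $s-1$ move to $l$ with probability $g_s(j,l)/p_{s-1}(j)$, and let it stay otherwise. By induction, its law on $\Omega$ at depth $s$ is $p_s$. Since $p_T=0$, the path is a journey.

Averaging Eq. (3) over this law gives Eq. (7). The true locations telescope along every journey, so
$$\mathbf x_k^i-\mathbf x_k^{i*}=\sum_{s,j}p_s(j)\,\mathbf n^j_{k-s+1}+\sum_{s,j,l}g_s(j,l)\,\mathbf v^{jl}_{k-s+1}.$$
The coefficients do not depend on the noise, and the claims follow from A2. ∎

## Appendix B: Proof of Lemma 2

Since $n$ is an integer, $p$ is a convex combination of vectors $\mathbf 1_A/n$ with $A\subseteq\Omega$ and $|A|\le n$. The conditions (6) are preserved under convex combinations of pairs $(p,g)$. We may therefore assume that $p=\mathbf 1_A/n$.

Build a flow network with a source, a sink, an input vertex for each agent, and an output vertex for each member of $A$. Its arcs are as follows.

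- The source is joined to each output with capacity $\delta/n$.
- If $j\in A$ reads agent $l$ during $I$, the output of $j$ is joined to the input of $l$ with infinite capacity.
- If $j\in A$ reads the anchor during $I$, its output is joined to the sink with infinite capacity.
- The input of $l$ has one outgoing arc, of capacity one. It leads to the output of $l$ if $l\in A$, and to the sink otherwise.

Consider a cut of finite capacity, and let $S\subseteq A$ be the agents whose outputs lie on the source side. No member of $S$ reads the anchor. Let $\partial S$ be the set of agents outside $S$ that are read by members of $S$. The unit arc of every agent in $\partial S$ crosses the cut. The capacity of the cut is therefore at least
$$(|A|-|S|)\,\delta/n+|\partial S|.$$

Suppose that $S\ne\emptyset$. If $n\le K$, then $|\partial S|\ge h(|S|)\ge|S|h(n)/n\ge|S|\delta/n$. If $n>K$, rootedness gives $|\partial S|\ge1\ge|S|\delta/n$. Every cut thus has capacity at least $|A|\delta/n$. By the max-flow min-cut theorem, some flow saturates all the source arcs.

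Let $g$ be this flow on the contact arcs, divided by $n+\delta$. An agent in $A$ sends at most
$$\frac{1+\delta/n}{n+\delta}=\frac1n,$$
and its new weight is
$$\frac1n-\frac{\delta}{n(n+\delta)}=\frac1{n+\delta}.$$
An agent outside $A$ sends nothing and receives at most $1/(n+\delta)$. This proves Eq. (6). ∎

## Appendix C: Proof of Lemma 3

We use the van Trees inequality [22] in the following form. Suppose that a scalar parameter has prior density $A^{-1}\cos^2(\pi\lambda/2A)$ on $[-A,A]$, and is observed in a linear Gaussian model with Fisher information $\mathcal J$. Then every estimator has Bayes mean-square error at least $1/(\mathcal J+\pi^2/A^2)$.

Choose fixed locations for the nodes such that all contacts have length at most $r/2$. Displace node $j$ at time $t$ by $\phi(j,t)\boldsymbol\lambda$. Let the $d$ coordinates of $\boldsymbol\lambda$ be independent, each with the above prior and $A=r/(2\Delta\sqrt d)$. All contacts then have length at most $r$, and the anchor is not displaced.

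The data available to agent $i$ split into $d$ independent linear Gaussian models, one for each coordinate. Each has Fisher information $d\,\mathcal I$, because the noise variances per coordinate are $\sigma^2/d$ and $\tau^2/d$. The agent's true location is a fixed vector plus $\phi(i,k)\boldsymbol\lambda$. Its error, averaged over the prior, is therefore at least
$$\frac{d\,\phi(i,k)^2}{d\,\mathcal I+\pi^2/A^2}=\frac{\phi(i,k)^2}{\mathcal I+4\pi^2\Delta^2/r^2}.$$
Some value of $\boldsymbol\lambda$ gives an error at least equal to this average. ∎
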